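# Tractable Global Schatten Quasi-Norm Minimization for Monotone and Interval Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorizations such as the bi-trace and tri-trace norms make the Schatten-$p$ quasi-norm cheap to work with, but the resulting algorithms are only known to reach critical points. We show that the global minimum has a closed form, up to an absolute constant, in every matrix completion problem with a staircase pattern. One adds the $p$-th powers of the quasi-norms of the observed corners and subtracts those of their overlaps. The formula holds for arbitrary data, all dimensions and all $0<p\le 1$, and a polynomial-time algorithm attains it. We also obtain a constant-factor algorithm for regularized least squares with monotone weights, and a logarithmic-factor algorithm when each row is observed on an interval. Finally, we prove that some constant loss is unavoidable unless P = NP, even when a single block is missing.

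## 1 Introduction

Rank minimization underlies matrix completion (MC), multivariate regression and many problems in computer vision. Its standard convex surrogate is the trace norm [2]. The Schatten-$p$ quasi-norm with $0<p<1$ is closer to the rank, but it is non-convex. Reweighted methods were developed for it in [3, 4]. Shang, Liu and Cheng [1] showed that the cases $p=1/2$ and $p=1/3$ can be written with trace norms of two or three factors, which lowers the cost of each iteration.

Little is known about the objective value that such methods reach. The analysis in [1] gives convergence to a critical point, and zero is always a critical point of the regularized problem. Later work proves local convergence under a null space property [5], and error bounds for certain critical points under restricted strong convexity [6]. For a fully observed matrix, the global minimizer is obtained by thresholding singular values [7]. For general linear constraints, the problem is strongly NP-hard [8].

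Many MC problems have structured missing entries. Subjects leave a study [9], or units adopt a treatment at different times [10], and the observed entries form a staircase. A tracked feature in a video is visible during an interval of frames [11]. Such patterns hide whole blocks, so restricted isometry arguments do not apply. For a staircase, classical formulas give the minimum rank [12] and the minimum spectral norm [13]. This leads to a question: *can the minimum Schatten quasi-norm also be read from the observed entries, and attained efficiently, with no assumption on the data?*

We answer it up to an absolute constant. We first define the corner formula and then design a multiscale algorithm that attains it. Next we treat noisy observations, two-sided regression and interval patterns. Finally, we rule out an approximation scheme. To our knowledge, no dimension-free guarantee was previously known for staircase completion with any $0<p<1$.

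The closest mathematical work is Pisier's interpolation theorem for triangular matrices in Schatten classes [14]. It gives approximants that are good in two norms at once, which is the role of our Lemma 3. We need a version that controls the rank and starts from a log-determinant bound, because the log-determinant is what we can minimize exactly.

## 2 Notations and Background

For $X\in\mathbb R^{m\times n}$, write $\|X\|_{S_p}^p=\sum_i\sigma_i(X)^p$. The trace, Frobenius and spectral norms are $\|X\|_{\rm tr}$, $\|X\|_F$ and $\|X\|_2$. A matrix $Z$ is observed on a set $\Omega$ of entries, and $\mathcal P_\Omega$ sets the other entries to zero. A *completion* is a matrix that agrees with $Z$ on $\Omega$. We study

$$
\mathrm{OPT}_p=\min\big\{\|X\|_{S_p}^p:\ \mathcal P_\Omega X=\mathcal P_\Omega Z\big\},\tag{1}
$$

and assume $\mathcal P_\Omega Z\ne0$. By [1], when the inner dimensions are $\min(m,n)$,

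$$
\|X\|_{S_{1/2}}^{1/2}=\min_{X=UV^T}\frac{\|U\|_{\rm tr}+\|V\|_{\rm tr}}2,\qquad
\|X\|_{S_{1/3}}^{1/3}=\min_{X=UVW^T}\frac{\|U\|_{\rm tr}+\|V\|_{\rm tr}+\|W\|_{\rm tr}}3 .
$$

Balanced factors from the singular value decomposition (SVD) attain both minima. All our results therefore apply to the bi-trace and tri-trace models of full width.

For $t>0$, define $\ell_t(X)=\log\det(I+X^TX/t^2)$. A scalar integral gives, for $0<p\le1$,

$$
\|X\|_{S_p}^p=c_p\int_0^\infty \ell_t(X)\,t^{p-1}dt,\qquad c_p=\frac{p\sin(\pi p/2)}{\pi}\ge\frac{p^2}{\pi}.\tag{2}
$$

The letter $C$ denotes absolute constants, and $C_p$ denotes constants that depend only on $p$. In running times, we treat SVDs and symmetric eigendecompositions as exact polynomial-time operations.

## 3 Tractable Schatten Quasi-Norm Minimization

### 3.1 The Corner Formula

Let $R_j$ be the set of rows observed in column $j$.

**Definition 1.** The pattern $\Omega$ is *monotone* if $R_1\supseteq\dots\supseteq R_n$. Its corners and overlaps are the fully observed submatrices

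$$
Z_j=Z[R_j,\{1,\dots,j\}],\qquad Z_j^-=Z[R_j,\{1,\dots,j-1\}].
$$

With the convention that empty matrices contribute zero, set

$$
\Lambda_p=\sum_{j=1}^n\Big(\|Z_j\|_{S_p}^p-\|Z_j^-\|_{S_p}^p\Big).
$$

**Theorem 1.** *For every monotone pattern, every $Z$ and every $0<p\le1$,*

$$
\Lambda_p\le \mathrm{OPT}_p\le 220\,\Lambda_p .
$$

If ranks replace quasi-norms, $\Lambda_p$ becomes the exact minimum rank formula of [12]. Theorem 1 extends that formula over the whole range from the rank to the trace norm. We have not optimized the constant. All proofs are in the Supplementary Materials.

**Example.** Trace norm minimization has no such guarantee. Let $Z_{ij}=\rho^{i-j}$ be observed for $j\le i\le n$, with $\rho=e^{-1/n}$. The rank-one completion shows that $\mathrm{OPT}_p\le(en)^p$. Since $\|X\|_{\rm tr}\ge\operatorname{tr}X$, with equality only for positive semidefinite $X$, the unique trace norm minimizer is $(\rho^{|i-j|})$. Its $k$-th eigenvalue is of order $n/k^2$. It therefore loses a factor of order at least $\log n$ for $p=1/2$, and $n^{1/3}$ for $p=1/3$.

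### 3.2 Problem Formulations

For noisy data we consider

$$
F(X)=\sum_{i,j}w_{ij}(X_{ij}-Z_{ij})^2+\|X\|_{S_p}^p,\qquad w_{i1}\ge\dots\ge w_{in}\ge0\ \text{ for every }i.\tag{3}
$$

The regularization parameter is absorbed in the weights. Constant weights on a monotone pattern give the regularized MC model of [1].

Problem (3) also contains two-sided regression, with loss $\|AXB-Y\|_F^2$ and arbitrary $A,B$. In the singular bases of $A$ and $B$, this loss has weights $\sigma_i(A)^2\sigma_j(B)^2$, plus a nonnegative constant.

Finally, we call $\Omega$ an *interval pattern* if the observed entries of each row are consecutive.

## 4 Optimization Algorithms

By (2), the quasi-norm is a mixture of log-determinants. We minimize each log-determinant exactly. The minimizers at different scales disagree on the missing entries, so the main task is to combine them.

### 4.1 Log-Determinant Completion

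**Lemma 1.** *For monotone $\Omega$, the minimum of $\ell_t$ over all completions is*

$$
e(t)=\sum_j\big(\ell_t(Z_j)-\ell_t(Z_j^-)\big).
$$

*It is attained by filling the columns from left to right. Column $j$ is regressed on the earlier columns over the rows $R_j$, with ridge parameter $t^2$, and its missing entries are set to their predicted values.*

This is a regularized form of Anderson's factorization for monotone missing data [9]. The resulting lower bound in Theorem 1 is of the strong subadditivity type [15].

### 4.2 Triangular Low-Rank Corrections

Monotone patterns have the following property:

$$
\mathcal P_\Omega T=0\ \text{ and }\ \Theta\text{ upper triangular}\quad\Longrightarrow\quad\mathcal P_\Omega(T\Theta)=0.\tag{4}
$$

We use it with a triangular matrix of low rank.

**Lemma 2.** *Given $D\in\mathbb R^{m\times n}$, $t>0$ and $\beta>1$, one can compute an upper triangular $\Theta\in\mathbb R^{n\times n}$ with*

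$$
\operatorname{rank}\Theta\le\frac{\ell_t(D)}{\log\beta},\qquad
\|\Theta\|_F^2+\frac{\|D(I-\Theta)\|_F^2}{t^2}\le\beta\,\ell_t(D).
$$

Its proof adapts the determinant potential used in rarely switching bandit algorithms [16] and online row sampling [17].

To *split $X$ at level $s$* means to write $X=B+N$, where $B$ contains the terms of the SVD with singular value greater than $s$.

**Lemma 3 (gluing).** *Let $X$ and $X'$ agree on a monotone pattern $\Omega$. Let $0<t\le t'$ and $b\ge2$. Split $X=B+N$ at level $bt$ and $X'=B'+N'$ at level $bt'$, and put*

$$
r=\frac{\ell_t(X)+\ell_{t'}(X')}{\log b}.
$$

*One can compute a matrix $\Delta$ that agrees with $B-B'$ on $\Omega$ and satisfies*

$$
\operatorname{rank}\Delta\le r,\qquad \|\Delta\|_F^2\le r\,(b^3t')^2 .
$$

On $\Omega$, the low-rank matrix $B-B'$ equals the small matrix $N'-N$. The lemma produces one matrix that has both properties.

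### 4.3 Multiscale Algorithms

We now telescope over scales, as in the fundamental lemma of real interpolation [18].

> **Algorithm 1** (for (1) with a monotone pattern)
>
> **Input:** $\mathcal P_\Omega Z$ and $b\ge2$. Set $L=\lceil\log_2n\rceil$.
>
> 1. For $k=0,\dots,L$, find $t_k$ with $e(t_k)=2^k\log b$.
> 2. Compute the completion $X_k$ of Lemma 1 at scale $t_k$. Split $X_k=B_k+N_k$ at level $bt_k$.
> 3. For $k<L$, apply Lemma 3 to $(X,t)=(X_{k+1},t_{k+1})$ and $(X',t')=(X_k,t_k)$ to obtain $\Delta_k$. Set $\Delta_L=N_L$.
>
> **Output:** $\widehat X=\sum_{k=0}^L\Delta_k$.

For weighted data, each scale uses only the entries whose weights are large enough.

> **Algorithm 2** (for (3))
>
> 1. Put $t_k=2^kt_0$ and $\Omega_k=\{(i,j):w_{ij}\ge t_k^{p-2}\}$. Choose $t_0$ so that $\Omega_0=\emptyset$. Choose $L$ so that $t_L\ge\|Z\|_F$ and $\Omega_L$ contains all entries of positive weight.
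> 2. For $k\le L$, compute the completion $X_k$ of Lemma 1 for $\Omega_k$ at scale $t_k$. Split $X_k=B_k+N_k$ at level $2t_k$.
> 3. For $k<L$, apply Lemma 3 on $\Omega_k$, with $b=2$, to $(X,t)=(X_k,t_k)$ and $(X',t')=(X_{k+1},t_{k+1})$ to obtain $\Delta_k$.
>
> **Output:** $\widehat X=\sum_{k<L}\Delta_k$.

Both algorithms are deterministic and run in polynomial time.

## 5 Approximation Guarantees

### 5.1 Monotone Observations

**Theorem 2.** *Algorithm 1 returns a completion that satisfies*

$$
\|\widehat X\|_{S_p}^p\le\frac{6\pi\,b^{3p}}{p\log b}\,\Lambda_p\qquad\text{for all }0<p\le1 .
$$

*The choice $b=2^{1/p}$ gives the ratio $220$. The choice $b=2$ gives a single completion whose ratio is at most $220/p$ for every $p$ simultaneously.*

**Theorem 3.** *Let $0<p\le1$. The output of Algorithm 2 satisfies, for every $X$,*

$$
F(\widehat X)\le C\Big(\sum_{i,j}w_{ij}(X_{ij}-Z_{ij})^2+p^{-2}\|X\|_{S_p}^p\Big).
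$$

The constant does not depend on the spread of the weights. Thus two-sided regression has a constant-factor algorithm for each fixed $p$, whatever the condition numbers of $A$ and $B$.

**Remark.** The proximal alternating linearized minimization algorithm of [1] never increases its objective. If it is started from balanced factors of $\widehat X$, the critical point that it reaches is within a constant factor of the global minimum.

### 5.2 Interval Observations

**Theorem 4.** *Let $0<p<1$ and let $\Omega$ be an interval pattern. Let $\kappa\le n$ be the ratio of the longest to the shortest nonempty interval. One can compute in polynomial time a completion with*

$$
\|\widehat X\|_{S_p}^p\le C_p(1+\log\kappa)\,\mathrm{OPT}_p .
$$

### 5.3 Limits of Approximation

**Theorem 5.** *For every $0<p<1$ there is $\varepsilon_p>0$ such that approximating $\mathrm{OPT}_p$ within a factor $1+\varepsilon_p$ is NP-hard. This holds even when the missing entries form one rectangular block.*

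For these instances, both the minimum rank and the minimum trace norm are computable in polynomial time. Theorem 5 shows that, unless P = NP, no efficiently computable formula can make Theorem 1 exact. Its proof passes through a quadratic problem over projections. General problems of that kind are NP-hard [19], but we need a constant gap for one special objective.

## 6 Conclusions

We proved a closed formula, accurate within an absolute constant, for the minimum Schatten quasi-norm over staircase completions. We gave algorithms with global guarantees for monotone patterns, monotone weights and interval patterns, and showed that a constant loss is necessary.

The guarantees concern the objective value and do not impose a prescribed factor width. They do not cover arbitrary sampling patterns. The best constant in Theorem 1 remains open, as does the need for the logarithm in Theorem 4.

---

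# Supplementary Materials

## A More Notations

We write $\langle X,Y\rangle=\operatorname{tr}X^TY$, $x_+=\max(x,0)$, and $|x|$ for the Euclidean norm. A contraction is a matrix of spectral norm at most one.

Rotfel'd's inequality [20] states that $X\mapsto\sum_i\phi(\sigma_i(X))$ is subadditive whenever $\phi$ is concave and nondecreasing with $\phi(0)=0$. In particular, $\|\cdot\|_{S_p}^p$ is subadditive. Taking $\phi(x)=\log(1+x)$ and using $(X\pm X')^T(X\pm X')\preceq2X^TX+2X'^TX'$ gives

$$
\tfrac12\ell_t(X\pm X')\le\ell_{\sqrt2t}(X\pm X')\le\ell_t(X)+\ell_t(X').\tag{5}
$$

If $\operatorname{rank}X\le r$, Hölder's inequality gives

$$
\|X\|_{S_p}^p\le r^{1-p}\|X\|_{\rm tr}^p\le r^{1-p/2}\|X\|_F^p.\tag{6}
$$

## B Proofs of Lemmas 1–3

**Proof of Lemma 1.** For a matrix $M$ and a column $x$, the determinant lemma gives

$$
\ell_t([M,x])-\ell_t(M)=\log\big(1+x^T(t^2I+MM^T)^{-1}x\big)
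=\log\Big(1+\min_v\Big\{\frac{|x-Mv|^2}{t^2}+|v|^2\Big\}\Big).\tag{7}
$$

Let $M$ consist of the first $j-1$ columns of a completion, and let $x$ be column $j$. Deleting the rows outside $R_j$ cannot increase the last minimum. Hence (7) is at least $\ell_t(Z_j)-\ell_t(Z_j^-)$. Equality holds if $x=Mv$ outside $R_j$, where $v$ minimizes the restricted problem. Summing over $j$ proves the lemma. ∎

By (7), $e$ is continuous and strictly decreasing. Moreover,

$$
\log\big(1+\|\mathcal P_\Omega Z\|_F^2/t^2\big)\le e(t)\le\|\mathcal P_\Omega Z\|_F^2/t^2.\tag{8}
$$

So the scales $t_0>\dots>t_L$ of Algorithm 1 exist.

**Proof of Lemma 2.** By scaling, assume $t=1$. Let $d_j$ be column $j$ of $D$. Let $D_j$ be $D$ with all later columns set to zero, and put $G_j=I+D_jD_j^T$, with $G_0=I$.

We grow a subspace $V\subseteq\mathbb R^n$, initially zero. Let $\Pi$ be its orthogonal projection, and let $S=I+D\Pi D^T$. At stage $j$, the vectors of $V$ are supported on the first $j$ coordinates, so

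$$
G_j-S=D_j(I-\Pi)D_j^T\succeq0 .
$$

While some $x$ satisfies $x^TG_jx>\beta x^TSx$, add to $V$ the unit vector $v$ proportional to $(I-\Pi)D_j^Tx$. It is orthogonal to $V$, is supported on the first $j$ coordinates, and satisfies

$$
(x^TDv)^2=x^T(G_j-S)x>(\beta-1)\,x^TSx .
$$

This update multiplies $\det S$ by

$$
1+(Dv)^TS^{-1}Dv\ge1+\frac{(x^TDv)^2}{x^TSx}>\beta .
$$

Since $S\preceq G_n$ throughout, there are at most $\ell_1(D)/\log\beta$ updates in total.

Let $\Pi_j,S_j$ be the values at the end of stage $j$. Then $G_j\preceq\beta S_j$. Define column $j$ of $\Theta$ by $\theta_j=\Pi_jD^TS_j^{-1}d_j$. The matrix $\Theta$ is upper triangular and its range lies in the final $V$, which proves the rank bound. Also $d_j-D\theta_j=S_j^{-1}d_j$, so

$$
|\theta_j|^2+|d_j-D\theta_j|^2=d_j^TS_j^{-1}d_j\le\beta\,d_j^TG_j^{-1}d_j
=\beta\Big(1-\frac{\det G_{j-1}}{\det G_j}\Big)\le\beta\log\frac{\det G_j}{\det G_{j-1}} .
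$$

Summing over $j$ proves the second bound. ∎

**Proof of Lemma 3.** Put $D=B-B'$, $G=N'-N$ and $s=bt'$. Then $D=G$ on $\Omega$, and $\|G\|_2\le2s$.

Every singular value retained in $B$ contributes at least $2\log b$ to $\ell_t(X)$, and likewise for $B'$. Thus $\operatorname{rank}D\le r/2$. By (5), $\ell_s(D)\le r\log b$.

Apply Lemma 2 to $D$ at scale $s$ with $\beta=b^2$, and set

$$
\Delta=D(I-\Theta)+G\Theta .
$$

By (4), $\Delta-D=(G-D)\Theta$ vanishes on $\Omega$. Since $\operatorname{rank}\Theta\le r/2$, we have $\operatorname{rank}\Delta\le r$. Finally, the Cauchy–Schwarz inequality gives

$$
\|\Delta\|_F^2\le\big(\|D(I-\Theta)\|_F+2s\|\Theta\|_F\big)^2\le5s^2b^2r\log b\le r\,(b^3t')^2,
$$

because $5\log b\le b^2$ for $b\ge2$. ∎

## C Proofs of Theorems 1 and 2

Apply (2) to each corner and overlap. By Lemma 1, every completion $X$ satisfies

$$
\Lambda_p=c_p\int_0^\infty e(t)\,t^{p-1}dt\le\|X\|_{S_p}^p .\tag{9}
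$$

This is the lower bound of Theorem 1.

In Algorithm 1, $\operatorname{rank}B_0\le e(t_0)/(2\log b)=1/2$, so $B_0=0$. On $\Omega$ we therefore have

$$
\widehat X=\sum_{k<L}(B_{k+1}-B_k)+N_L=X_L=Z .
$$

For $k<L$, Lemma 3 gives

$$
\operatorname{rank}\Delta_k\le3\cdot2^k,\qquad\|\Delta_k\|_F^2\le3\cdot2^k(b^3t_k)^2.\tag{10}
$$

The same bounds hold for $k=L$, because $n\le2^L$ and $\|N_L\|_2\le bt_L$. By subadditivity and (6),

$$
\|\widehat X\|_{S_p}^p\le3b^{3p}\sum_k2^kt_k^p .
$$

Let $\tau$ be the inverse function of $e$. Then $\tau(s)\ge t_k$ on the disjoint intervals $(2^{k-1}\log b,\,2^k\log b]$. Hence

$$
\frac{\log b}2\sum_k2^kt_k^p\le\int_0^\infty\tau(s)^pds=p\int_0^\infty e(t)\,t^{p-1}dt=\frac{p\Lambda_p}{c_p}\le\frac{\pi\Lambda_p}{p}.
$$

This proves the bound of Theorem 2. Since $48\pi/\log2<218$, its two special cases and the upper bound of Theorem 1 follow. ∎

## D Proof of Theorem 3

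The patterns $\Omega_k$ are monotone and increase with $k$. Put

$$
e_k=\ell_{t_k}(X_k),\qquad a_k=t_k^pe_k,\qquad \Sigma=\sum_ka_k .
$$

We first show that $F(\widehat X)\le C\Sigma$. Since $x\le3\log(1+x)$ on $[0,4]$, we have $\|N_k\|_F^2\le3t_k^2e_k$. Lemma 3 gives

$$
\operatorname{rank}\Delta_k\le C(e_k+e_{k+1}),\qquad\|\Delta_k\|_F^2\le Ct_k^2(e_k+e_{k+1}).
$$

By (6), $\|\widehat X\|_{S_p}^p\le C\Sigma$.

Since $e_L\le\|Z\|_F^2/t_L^2\le1<\log5$, we have $B_L=0$. Thus $\sum_{i\ge k}\Delta_i=B_k$ on $\Omega_k$, and there

$$
Z-\widehat X=N_k-\sum_{i<k}\Delta_i .
$$

On $\Omega_k\setminus\Omega_{k-1}$ the weights are less than $t_{k-1}^{p-2}\le4t_k^{p-2}$. The square root of the loss on this set is therefore at most

$$
C\sqrt{a_k}+C\sum_{i<k}2^{-(k-i)/2}\sqrt{a_i+a_{i+1}} .
$$

Square and sum over $k$. Young's convolution inequality bounds the total loss by $C\Sigma$.

Now let $X$ be arbitrary. The matrix $X+\mathcal P_{\Omega_k}(Z-X)$ agrees with $Z$ on $\Omega_k$. By Lemma 1 and (5),

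$$
a_k\le2t_k^p\ell_{t_k}(X)+2t_k^{p-2}\|\mathcal P_{\Omega_k}(Z-X)\|_F^2 .
$$

Since $\ell_t(X)$ is nonincreasing in $t$, equation (2) gives

$$
\sum_kt_k^p\ell_{t_k}(X)\le\frac{p}{1-2^{-p}}\int_0^\infty\ell_t(X)\,t^{p-1}dt\le\frac{2\pi}{p^2}\|X\|_{S_p}^p .
$$

For each entry $(i,j)$, the geometric sum of $t_k^{p-2}$ over those $k$ with $(i,j)\in\Omega_k$ is at most $2w_{ij}$. Therefore

$$
\Sigma\le4\sum_{i,j}w_{ij}(X_{ij}-Z_{ij})^2+\frac{4\pi}{p^2}\|X\|_{S_p}^p .\qquad∎
$$

## E Proof of Theorem 4

**Lemma 4.** *Let $0<p<1$. Suppose $\Omega$ is a union of patterns $\Omega_a\subseteq I_a\times J_a$, where the sets $I_a$ are disjoint and the sets $J_a$ are disjoint. Suppose each $\Omega_a$ is monotone for some order of $J_a$. Then one can compute a completion of cost at most $C_p\mathrm{OPT}_p$.*

**Proof.** Run Algorithm 1 on each block, with $b=2$ and the same $L$. Call its scales $t_{a,k}$ and its terms $\Delta_{a,k}$. Blocks with zero data are filled with zeros and omitted below.

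By (10), we can write $\Delta_{a,k}=U_aV_a^T$, where the factors have $3\cdot2^k$ columns and

$$
\|U_a\|_F^2=\|V_a\|_F^2=\|\Delta_{a,k}\|_{\rm tr}\le24\cdot2^kt_{a,k}.
$$

Place $U_a$ in the rows $I_a$ of a matrix $U$, and $V_a$ in the rows $J_a$ of a matrix $V$, with zeros elsewhere. The product $\Delta_k=UV^T$ equals $\Delta_{a,k}$ on block $a$. Its rank is at most $3\cdot2^k$, and its trace norm is at most $24\cdot2^kT_k$, where $T_k=\sum_at_{a,k}$. So $\widehat X=\sum_k\Delta_k$ is a completion, and by (6),

$$
\|\widehat X\|_{S_p}^p\le24\sum_k2^kT_k^p.\tag{11}
$$

Let $X$ be any completion. Write $X=\sum_{i\ge0}X^{(i)}$, where $X^{(i)}$ contains the SVD terms with indices $2^i,\dots,2^{i+1}-1$. Put

$$
s_i=\sigma_{2^i}(X),\qquad s_{a,i}=2^{-i}\big\|X^{(i)}[I_a,J_a]\big\|_{\rm tr}.
$$

Then $\sum_i2^is_i^p\le2\|X\|_{S_p}^p$. Keeping only diagonal blocks does not increase the trace norm, so $\sum_as_{a,i}\le s_i$.

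Let $e_a$ be the function of Lemma 1 for block $a$. Using $\log(1+x^2)\le2\log(1+x)$, then Rotfel'd's and Jensen's inequalities, we obtain

$$
e_a(t)\le\ell_t(X[I_a,J_a])\le2\sum_i2^i\log(1+s_{a,i}/t).
$$

Define $h_d=A2^{-d}$ for $d\le0$ and $h_d=A2^{-2d/p}$ for $d>0$. At $t=\sum_ih_{k-i}s_{a,i}$, the last bound is at most

$$
2^{k+1}\Big(\frac1A+\sum_{d>0}2^{-d}\log\big(1+2^{2d/p}/A\big)\Big).
$$

This is less than $2^{k-1}\log2$ when $A=A(p)$ is large. Hence $t_{a,k}\le\sum_ih_{k-i}s_{a,i}$, and so $T_k\le\sum_ih_{k-i}s_i$. It follows that

$$
\sum_k2^kT_k^p\le\Big(\sum_{d\in\mathbb Z}2^dh_d^p\Big)\sum_i2^is_i^p\le C_p\|X\|_{S_p}^p .
$$

Together with (11), this proves the lemma. ∎

**Proof of Theorem 4.** An interval whose length lies in $[2^h,2^{h+1})$ contains a multiple $c$ of $2^h$. Choose one such $c$ for each nonempty row. The interval lies in the window $(c-2^{h+1},c+2^{h+1})$.

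Group the rows by $h$ and by $c/2^h$ modulo 4. Within a group, windows with different centers are disjoint. Split every window into its columns up to $c$ and its columns after $c$. The rows of the group together with all left parts form a submatrix that satisfies Lemma 4, with the columns ordered away from the centers. The same holds for the right parts.

We obtain $O(1+\log\kappa)$ submatrices that have no entry in common and that cover $\Omega$. The optimum of each is at most $\mathrm{OPT}_p$, since passing to a submatrix does not increase singular values. Complete each by Lemma 4, extend it by zeros, and add the results. Subadditivity finishes the proof. ∎

## F Proof of Theorem 5

We use two published facts.

- There is $\varepsilon_1>0$ such that estimating the maximum cut of a cubic graph on $\nu$ vertices within $\varepsilon_1\nu$ is NP-hard [21].
- Let $g_1,g_2$ be the two elementary matrices of $\mathrm{SL}_2(\mathbb F_s)$ with off-diagonal entry 1, for a prime $s$. Selberg's expansion theorem [22] gives an absolute $C$ such that, in every orthogonal representation of this group, $|x-\bar x|\le C\max_i|g_ix-x|$. Here $\bar x$ is the group average of $x$.

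We apply the second fact to conjugation, as is done for quantum expanders [23].

For symmetric $n\times n$ matrices $K,H$, define

$$
\operatorname{val}(K,H)=\max_{(v_j)}\sum_j\big((v_j^TKv_j)^2+v_j^THv_j\big)_+=\max_P\big(\|PKP\|_F^2+\operatorname{tr}PH\big).
$$

The maxima are over orthonormal bases and orthogonal projections. To pass from a basis to a projection, project onto the vectors with positive terms. For the converse, extend an eigenbasis of $PKP$ on the range of $P$.

**Lemma 5.** *There is $\varepsilon_0>0$ such that estimating $\operatorname{val}(K,H)$ within $\varepsilon_0n$ is NP-hard for rational symmetric contractions $K,H$.*

**Proof.** *Step 1: encoding a graph in five blocks.* Take a cubic graph with $\nu$ vertices, arbitrarily oriented edge set $E$ and maximum cut $\mu$. Choose a prime $s\in[|E|,2|E|]$, and put $u=s+1$ and $d=\nu u$. Assign distinct cyclic shifts $P_e$ of $\mathbb R^u$ to the edges. With $E_{xy}$ denoting matrix units, set

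$$
O=\sum_{e=(x,y)}E_{xy}\otimes P_e .
$$

Then $\|O\|_2\le3$. Distinct shifts are orthogonal. So every symmetric $\nu\times\nu$ contraction $M$ satisfies

$$
\big\langle O,(M\otimes I)O(M\otimes I)\big\rangle=u\sum_{(x,y)\in E}M_{xx}M_{yy}\ge u(|E|-2\mu).\tag{12}
$$

The inequality follows from multilinearity, and the diagonal sign matrix of a maximum cut attains equality.

Let $U_1=I_d$. Let $U_2,U_3$ be $I_\nu$ tensored with the permutations by which $g_1,g_2$ act on the $u$ points of the projective line. For a large integer $\gamma$, set

$$
F_{45}=O,\qquad F_{a4}=\gamma I,\qquad F_{a5}=\gamma U_a\qquad(a\le3).
$$

Put $F_{ca}=F_{ac}^T$, and let the other blocks be zero. For $D=\operatorname{diag}(D_1,\dots,D_5)$ with symmetric contractions $D_a$, define

$$
Q(D)=\sum_{a<c}\langle F_{ac},D_aF_{ac}D_c\rangle=\langle O,D_4OD_5\rangle+\gamma^2\sum_{a\le3}\langle D_a,D_4+U_aD_5U_a^T\rangle .
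$$

Take $D_4=D_5=M\otimes I$ for a maximum cut $M$, and $D_a=-D_4$ for $a\le3$. This $D$ is orthogonal and has value

$$
Q_*=u(|E|-2\mu)-6\gamma^2d .
$$

For general $D$, put $\xi^2=\sum_{a\le3}\|D_4-U_aD_5U_a^T\|_F^2$. Any contractions $A,A'$ satisfy

$$
\langle D_a,A+A'\rangle\ge-d-\tfrac14\|A+A'\|_F^2\ge-2d+\tfrac14\|A-A'\|_F^2 .
$$

So the second term of $Q(D)$ is at least $-6\gamma^2d+\gamma^2\xi^2/4$.

Since $U_1=I$, we have $\|D_4-D_5\|_F\le\xi$ and $\|D_5-U_aD_5U_a^T\|_F\le2\xi$. By Selberg's theorem, $D_5$ is within $C\xi$ of its group average. The action on the projective line is 2-transitive, so that average is $M\otimes(I-J)+M'\otimes J$. Here $J$ projects onto constant vectors, and $M,M'$ are symmetric contractions.

Thus $D_4$ and $D_5$ are within $C\xi+2\sqrt\nu$ of $M\otimes I$ in Frobenius norm. By (12),

$$
Q(D)\ge Q_*+\tfrac14\gamma^2\xi^2-C\sqrt d\,(\xi+\sqrt\nu)\ge Q_*-C(\gamma^{-2}+u^{-1/2})\,d.\tag{13}
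$$

*Step 2: passing to one projection.* Put $n=5d$ and $K_0=\operatorname{diag}(I,2I,\dots,5I)$. Let $W$ have blocks $|a-c|F_{ac}$, so that $\omega=\|W\|_2\le C\gamma$. For a small rational $\delta>0$, consider

$$
g(S)=2\delta\langle W,S\rangle-\|K_0S-SK_0\|_F^2
$$

over symmetric orthogonal $S$. Write a maximizer as $S=D+T$, where $D$ is its block diagonal part. Then

$$
g(S)=2\delta\langle W,T\rangle-\sum_{a\ne c}(a-c)^2\|T_{ac}\|_F^2 .
$$

Since $g(S)\ge g(I)=0$, we have $\|T\|_F^2\le4\delta^2\omega^2n$.

Because $S^2=I$, the matrix $I-D^2$ is the block diagonal part of $T^2$. It is positive semidefinite with trace $\|T\|_F^2$. Multiplying $S^2=I$ on the right by $D$ gives

$$
T+DTD=T(I-D^2)+(I-D^2)D-T^2D .
$$

Since $\|T\|_2\le2$, it follows that $\|T+DTD\|_{\rm tr}\le4\|T\|_F^2$. Hence

$$
2\delta\langle W,T\rangle\le\delta\langle W-DWD,T\rangle+16\delta^3\omega^3n .
$$

Put $\Gamma=\sum_{a<c}\|F_{ac}\|_F^2$. Maximizing over each block $T_{ac}$ separately yields

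$$
g(S)\le\frac{\delta^2}4\sum_{a\ne c}\|F_{ac}-D_aF_{ac}D_c\|_F^2+16\delta^3\omega^3n\le\delta^2(\Gamma-Q(D))+16\delta^3\omega^3n .
$$

Conversely, take the orthogonal $D$ of value $Q_*$, and set

$$
T_{aa}=0,\qquad T_{ac}=\frac{\delta\,(F_{ac}-D_aF_{ac}D_c)}{2|a-c|}\quad(a\ne c).
$$

Then $DT=-TD$ and $g(D+T)=\delta^2(\Gamma-Q_*)$. The matrix $(D+T)(I+T^2)^{-1/2}$ is symmetric and orthogonal, and it is within $O_\gamma(\delta^2)$ of $D+T$ in spectral norm. Its value therefore differs by $O_\gamma(\delta^3d)$. Combining this with (13),

$$
\max g=\delta^2\Big(\Gamma-Q_*+d\big[O(\gamma^{-2}+u^{-1/2})+O_\gamma(\delta)\big]\Big).\tag{14}
$$

Substituting $S=2P-I$ shows that $\max g=288\operatorname{val}(K,H)$, where

$$
K=K_0/6,\qquad H=(\delta W/2-K_0^2)/36 .
$$

Both are contractions for small $\delta$. Choose $\gamma$ large, then $\delta$ small, then $\varepsilon_0$ small. For large graphs, (14) turns an estimate of $\operatorname{val}(K,H)$ within $\varepsilon_0n$ into an estimate of $\mu$ within $\varepsilon_1\nu$. ∎

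**Proof of Theorem 5.** Fix $p$, and let $K,H$ be as in Lemma 5. Constants below may depend on $p$, but not on $n,K,H$.

*Step 1: a regularized problem.* For $n\times n$ matrices $Y,Y'$, define

$$
\mathcal R(Y,Y')=\min_N\Big\{\|N\|_F^2+\big\|[Y',\,Y-N]\big\|_{S_p}^p\Big\}.
$$

Put $q=p/(2-p)<1$. Choose $a>0$ so that $y^{p/2}=\inf_{t>0}(y/t+at^q)$ for all $y\ge0$. By Jensen's inequality, $\|M\|_{S_p}^p$ is the minimum of $\sum_j|v_j^TM|^p$ over orthonormal bases. Minimizing over each row $v_j^TN$ therefore gives

$$
\mathcal R(Y,Y')=\min_{(v_j)}\sum_jf\big(|v_j^TY|^2,|v_j^TY'|^2\big),\qquad
f(x,y)=\inf_{t>0}\Big(\frac x{1+t}+\frac yt+at^q\Big).
$$

Let $x_*=\min_{t>0}at^{q-1}(1+t)$. This minimum is attained only at $t_*=(1-q)/q$. The function

$$
\Phi(t)=at^q-\frac{x_*t}{1+t}
$$

is nonnegative, vanishes only at $0$ and $t_*$, and tends to infinity. It is asymptotic to $at^q$ at zero.

As $\varepsilon\to0$, uniformly for bounded $x$ and bounded $y\ge0$,

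$$
f(x_*+\varepsilon x,\varepsilon^{2/p}y)=x_*+\varepsilon\min\{x+y^{p/2},\,qx\}+o(\varepsilon).\tag{15}
$$

Indeed, we are minimizing $x_*+\Phi(t)+\varepsilon x/(1+t)+\varepsilon^{2/p}y/t$. Outside any fixed neighborhoods of $0$ and $t_*$, the term $\Phi$ is bounded below by a positive constant. Shrinking neighborhoods of $0$ give the first value in (15), by the choice of $a$. Those of $t_*$ give the second, because $1/(1+t_*)=q$.

Put $\alpha=p(2-p)/8$. For a small $\theta>0$, define

$$
A=-\frac{I+\frac p2\theta K+\alpha\theta^2H}{1-q},\qquad
Y=(x_*I+\varepsilon A)^{1/2},\qquad Y'=\varepsilon^{1/p}(I+\theta K)^{1/2}.
$$

For $|k|\le1$ we have $(1+\theta k)^{p/2}=1+\frac p2\theta k-\alpha\theta^2k^2+O(\theta^3)$. Substitution in (15) gives

$$
\mathcal R(Y,Y')=nx_*+\varepsilon q\operatorname{tr}A-\varepsilon\alpha\theta^2\operatorname{val}(K,H)+n\big(O(\varepsilon\theta^3)+o(\varepsilon)\big).\tag{16}
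$$

Fix $\theta$ and then $\varepsilon$ small enough. By Lemma 5, estimating $\mathcal R$ within $\varepsilon_2n$ is NP-hard for some $\varepsilon_2>0$. In these instances $Y$ and $Y'$ have bounded spectral norms, so $\mathcal R=O(n)$.

*Step 2: one missing block.* For a large $h$, choose $\varphi\in(0,\pi/2)$ with $\tan^2\varphi=\frac p2h^{p-2}$. Consider the partial matrix

$$
\begin{pmatrix}h\cos\varphi\,I&-\sin\varphi\,Y'&?\\ h\sin\varphi\,I&\cos\varphi\,Y'&\cos\varphi\,Y\end{pmatrix}.
$$

After rotating the two block rows by $\varphi$, its completions are exactly the matrices

$$
X_N=\begin{pmatrix}hI&0&\cot\varphi\,N\\0&Y'&Y-N\end{pmatrix},\qquad N\in\mathbb R^{n\times n}.
$$

The top block row has cost $nh^p+\sum_i\psi_h(\sigma_i(N))$, where

$$
\psi_h(\sigma)=h^p\Big[\Big(1+\frac{2\sigma^2}{ph^p}\Big)^{p/2}-1\Big]\le\sigma^2 .
$$

Subadditivity gives $\mathrm{OPT}_p\le nh^p+\mathcal R$.

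For the lower bound, rotate the columns so that $X_N$ becomes $\begin{pmatrix}0&A_1\\A_2&*\end{pmatrix}$ with $A_1$ of size $n\times n$. Regard $*$ as missing. Then (9) gives $\|X_N\|_{S_p}^p\ge\|A_1\|_{S_p}^p+\|A_2\|_{S_p}^p$. The matrix $A_1$ has the singular values of the top block row, and

$$
A_2A_2^T=Y'Y'^T+(Y-N)\Big(I+\frac{2N^TN}{ph^p}\Big)^{-1}(Y-N)^T .
$$

Fix $0<\eta<1/2$ and a constant $\sigma_0$ with $\sigma_0^2\ge2\|Y\|_2^p$. Let $\Pi$ project onto the right singular vectors of $N$ with singular value at most $\sigma_0$. For $h$ large, independently of $n$ and $N$, the following hold:

- $\psi_h(\sigma)\ge(1-\eta)\sigma^2$ for $\sigma\le\sigma_0$;
- $\psi_h(\sigma)\ge\|Y\|_2^p$ for $\sigma>\sigma_0$;
- $\big(I+2N^TN/(ph^p)\big)^{-1}\succeq(1-\eta)\Pi$.

Consequently,

$$
\|X_N\|_{S_p}^p-nh^p\ge(1-\eta)\Big(\|N\Pi\|_F^2+\|Y(I-\Pi)\|_{S_p}^p+\big\|[Y',(Y-N)\Pi]\big\|_{S_p}^p\Big)\ge(1-\eta)\mathcal R .
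$$

The last step uses subadditivity and $Y-N\Pi=(Y-N)\Pi+Y(I-\Pi)$. Thus $\mathrm{OPT}_p=nh^p+\mathcal R+O(\eta n)$.

Fix $\eta$ small enough in terms of $\varepsilon_2$, and then fix $h$. By the Weierstrass theorem, each observed block can be approximated in spectral norm, within any fixed $\zeta>0$, by a fixed rational polynomial in $K$ and $H$. This changes $\mathrm{OPT}_p$ by $O(n\zeta^p)$ and gives a rational instance in polynomial time.

Since $\mathrm{OPT}_p=O(n)$, an approximation ratio close enough to 1 would estimate $\mathcal R$ within $\varepsilon_2n$. ∎

## G Complexity Analysis

Each scale needs $n$ ridge regressions, one SVD and one call to Lemma 2. That call makes at most $n$ updates, so it solves at most $2n$ generalized eigenvalue problems.

Algorithm 1 uses $O(\log n)$ scales. Exact root finding is unnecessary: it suffices to have

$$
0.99\cdot2^k\log b\le e(t_k)\le2^k\log b .
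$$

This divides the bound of Theorem 2 by $0.99$, so the ratio $220$ is preserved, and the proof of Lemma 4 is unchanged. By (7), $t^2e(t)$ is nondecreasing. Together with (8), this shows that $O(\log(2+n\log b))$ bisection steps on $\log t$ find such a scale.

The number of scales in Algorithm 2 is $O\big(1+\log(w_{\max}/w_{\min})+\log(1+w_{\max})+\log(1+\|Z\|_F)\big)$, where $w_{\min}$ and $w_{\max}$ are the extreme positive weights. This is polynomial in the length of the input.
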